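# Learning Sparse Polynomials over a Field with a Nearly Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire and Sellie showed that a polynomial with $t$ terms in $n$ boolean variables, over any field, can be exactly identified with $O(nt)$ proper equivalence queries and $O(nt^3)$ membership queries. Later algorithms based on multiplicity automata lowered the second bound to about $nt^2$. We give a randomized algorithm that is always correct and that, in expectation, runs in polynomial time and makes $t^{1+o(1)}$ proper equivalence queries and $O(nt)+t^{2+o(1)}$ membership queries. We prove that the total is optimal for proper learning, up to a factor $t^{o(1)}$, over every field and whenever $n/\log t\to\infty$. For polynomials on an arbitrary semilattice of height $n$, we give a deterministic algorithm with $O(nt^2)$ queries and prove a matching lower bound.

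## 1 Introduction

We study the number of queries needed to identify an unknown polynomial $f:\{0,1\}^n\to F$, where $F$ is any field and $f$ is *$t$-sparse*, meaning that it has at most $t$ nonzero coefficients. The learner has the two oracles of Angluin's model [1]. A *membership query* returns the value of $f$ at a chosen point. An *equivalence query* proposes a hypothesis $h$, and returns either a confirmation that $h=f$ or a *counterexample*, a point where the two differ. A learner is *proper* if all of its hypotheses are $t$-sparse polynomials.

Schapire and Sellie [12] gave a proper polynomial-time learner that makes at most $nt+2$ equivalence queries and $(nt+1)(t^2+3t)/2$ membership queries. Their theorem holds on every semilattice of height $n$.

Our main result, Theorem 8, is a proper learner for the boolean domain whose expected numbers of equivalence and membership queries are at most

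$$t\cdot 2^{O(\sqrt{\log t})}\qquad\text{and}\qquad nt+t^2\cdot 2^{O(\sqrt{\log t})}\log n,$$

respectively. It does not need to know $t$, and it assumes nothing about the degree or the coefficients of $f$. When $n=t$, the total is $t^{2+o(1)}$, compared with $O(t^4)$ in [12] and $O(t^3)$ for the best earlier method known to us.

These bounds are close to the best possible (Theorem 10). If $n/\log t\to\infty$, every proper learner needs $(nt+t^2)/t^{o(1)}$ queries. If $n\ge t^\epsilon$, every learner with polynomially many queries needs $\Omega(t)$ equivalence queries. Over GF(2), for $n\ge t^{1+\epsilon}$, our number of membership queries is $(1+o(1))nt$, and even the leading constant is optimal among learners with $o(nt)$ equivalence queries.

We also settle the query complexity on general semilattices. There a deterministic proper learner needs only $nt+2$ equivalence queries and $(nt+1)(3t+1)$ membership queries (Theorem 9). On some semilattices of height $n$, every proper learner needs $\Omega(nt^2)$ queries (Theorem 11).

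**Previous work.** Membership queries alone do not suffice: Clausen et al. [6] and Roth and Benedek [11] showed that roughly $(n/\log t)^{\log t}$ of them are required.

After [12], polynomials were learned by representing them as multiplicity automata [3, 2]. For our problem, Beimel et al. [2] obtained $O(nt)$ equivalence queries and $O(nt^2\log n)$ membership queries. Their general bounds, for an automaton with $r$ states, alphabet $\Sigma$ and counterexamples of length $m$, are $O(r)$ and $O((|\Sigma|+\log m)r^2)$. Encoding a point by the list of its zero coordinates therefore gives $O(t)$ equivalence queries and $O(nt^2)$ membership queries, with automata as hypotheses. Bisht, Bshouty and Mazzawi [4] proved nearly tight bounds for multiplicity automata in general. Relative to the bounds $O(t)$ and $O(nt^2)$, we save a factor $\min(n,t)/t^{o(1)}$ in membership queries and use proper hypotheses. The price is randomization and a factor $t^{o(1)}$ in equivalence queries.

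Fewer queries were known to suffice for other versions of the problem. Bshouty [5] gives almost optimal bounds for approximating a GF(2)-polynomial under the uniform distribution. If no nonempty set of coefficients sums to zero, then $O(nt)$ membership queries suffice (Wendler et al. [14]), and $O(td\log n)$ suffice in degree $d$ (Erginbas et al. [8]). That assumption fails over GF(2) as soon as there are two terms.

We use several ideas from this literature. The rank argument for sparsity, the notion of stability and the downward scan that shrinks a counterexample come from [12]. Growing a nonsingular submatrix of function values is the method of [2], and binary search on a counterexample goes back to Rivest and Schapire [10]. Splitting the terms into groups and subtracting those already found is standard in sparse transforms such as [8]. What is new is the way groups are split and maintained when coefficients can cancel, and the random rule for choosing which part of a group to keep.

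Section 2 sets up the algebra and Section 3 presents the algorithm. Section 4 proves the structural facts on which it rests, and Section 5 bounds its cost. Section 6 treats general semilattices and the lower bounds.

## 2 Polynomials and Cells

Let $X$ be a meet-semilattice. For $\mathbf m\in X$, let $\pi_{\mathbf m}(\mathbf x)$ be $1$ if $\mathbf m\le\mathbf x$ and $0$ otherwise. A *polynomial* is a finite sum $h=\sum_{\mathbf m}\tilde h(\mathbf m)\pi_{\mathbf m}$ with coefficients in $F$. The coefficients are determined by the function $h$. The *terms* of $h$ are the points $\mathbf m$ with $\tilde h(\mathbf m)\neq0$. On $\{0,1\}^n$, ordered coordinatewise, the functions $\pi_{\mathbf m}$ are the usual monomials.

We write $T$ for the set of terms of the target $f$, so $|T|\le t$. We assume $n,t\ge2$, take logarithms to base 2, and count field operations at unit cost.

Let $F[X]$ be the algebra of finite formal linear combinations of points, in which the product of two points is their meet: $\mathbf a\mathbf b=\mathbf a\wedge\mathbf b$. (This is Solomon's Möbius algebra [13].) We extend every function $X\to F$ linearly to $F[X]$. In particular, $f(v)$ can be computed with one membership query for each point occurring in $v$.

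By the definition of the meet, $\pi_{\mathbf m}(vw)=\pi_{\mathbf m}(v)\pi_{\mathbf m}(w)$. Setting $\tau(v)=(\pi_{\mathbf m}(v))_{\mathbf m\in T}\in F^T$, we obtain

$$f(vw)=\sum_{\mathbf m\in T}\tilde f(\mathbf m)\,\tau(v)_{\mathbf m}\,\tau(w)_{\mathbf m}.\tag{1}$$

Hence every matrix of the form $(f(v_iw_j))$ has rank at most $t$.

The learner cannot see the vectors $\tau(v)$, but it can sometimes prove that they are independent. We say that $v_1,\dots,v_k\in F[X]$ *certify* a polynomial $h$ if the following two conditions hold.

- The matrix $Z=(\pi_{\mathbf m}(v_\ell))$, with a row for each $\ell\le k$ and a column for each term $\mathbf m$ of $h$, has linearly independent columns.
- $f(v_iv_\ell)=h(v_iv_\ell)$ for all $i,\ell\le k$.

The empty sequence certifies $h=0$.

**Lemma 1** *Suppose that $v_1,\dots,v_k$ certify $h$.*

1. *The polynomial $h$ is $t$-sparse.*
2. *Let $u\in F[X]$ satisfy $u^2=u$, $f(u)\ne h(u)$, and $f(uv_\ell)=h(uv_\ell)$ for all $\ell\le k$. Then no element $z=u-\sum_\ell\lambda_\ell v_\ell$ satisfies $f(zw)=0$ for all $w\in\{v_1,\dots,v_k,u\}$. In particular, $\tau(u)$ is not in the span of $\tau(v_1),\dots,\tau(v_k)$.*

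**Proof:** Let $\Delta$ be the diagonal matrix of the nonzero coefficients of $h$. Then $(f(v_iv_\ell))=Z\Delta Z^{\mathsf T}$. Since $Z$ has a left inverse, the rank of this matrix is the number of terms of $h$. Part 1 now follows from (1).

For part 2, suppose that such a $z$ exists. The functions $f$ and $h$ agree on each $zv_\ell$, so

$$0=h(zv_\ell)=\sum_{\mathbf m}\pi_{\mathbf m}(v_\ell)\,\tilde h(\mathbf m)\pi_{\mathbf m}(z)\qquad(\ell\le k).$$

The columns of $Z$ are independent, so $\pi_{\mathbf m}(z)=0$ for every term $\mathbf m$ of $h$. Thus $h(zu)=0=f(zu)$. But $(f-h)(zu)=(f-h)(u^2)\ne0$, a contradiction. The last assertion follows from (1). ■

From here through Section 5, $X=\{0,1\}^n$. The all-ones point $\mathbf 1$ is the identity of $F[X]$. We write $\mathbf y_j$ for the point whose only zero is in coordinate $j$.

A *cell of depth $d$* is an expression

$$v=\mathbf a(\mathbf 1-\mathbf b_1)\cdots(\mathbf 1-\mathbf b_d),$$

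where $\mathbf a$ and the $\mathbf b_i$ are points. It expands into at most $2^d$ points, and $v^2=v$. Each value $\pi_{\mathbf m}(v)$ is $0$ or $1$, so a cell selects a subset of $T$. We call the cardinality of that subset the *size* $|v|$.

Two points $\mathbf p,\mathbf q$ determine two *children* of $v$:

$$u^+=v\mathbf p,\qquad u^-=v\mathbf q(\mathbf 1-\mathbf p).\tag{2}$$

These are cells of depths $d$ and $d+1$. They select disjoint subsets of the terms selected by $v$, so

$$|u^+|+|u^-|\le|v|.\tag{3}$$

## 3 The Algorithm

The algorithm keeps an ordered list of cells. It forms a hypothesis by supposing that each cell selects at most one term not accounted for by earlier cells. When this leads to an error, it splits a cell and keeps one child.

Always keeping $u^+$ is cheap, but may remove only one term at a time. Keeping $u^-$ doubles the cost of evaluating the cell. We therefore keep $u^-$ rarely and at random. The children $u^-$ offered along a run of consecutive splits select disjoint sets, so one taken at a random moment is likely to be small.

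**The list.** The list is $v_1,\dots,v_N$. Its last member is always the *root* $v_N=\mathbf 1$, which has *age* $0$. Every other cell carries a positive age, its depth, and a positive integer *counter*. The list is sorted by nonincreasing age.

**The predictor.** To guess a term from a cell $v$, we would like to know the vector $Y(v)=(f(v\mathbf y_j))_{j\le n}$. Querying it for every cell would be wasteful, so we predict it.

We store the vectors $Y(\mathbf a)$ of some points $\mathbf a$, together with a set $J$ of equally many coordinates on which these vectors form a nonsingular matrix. Initially nothing is stored. The prediction $\hat Y(v)$ is the unique linear combination of the stored vectors that agrees with $Y(v)$ on $J$.

Suppose we discover that $\hat Y(v)_j\ne Y(v)_j$. Both sides are linear in $v$, so $\hat Y(\mathbf a)_j\ne Y(\mathbf a)_j$ for some point $\mathbf a$ of $v$. We *repair* the predictor by querying and storing $Y(\mathbf a)$ and adding $j$ to $J$. The enlarged matrix is nonsingular, because $Y(\mathbf a)-\hat Y(\mathbf a)$ vanishes on the old $J$ but not at $j$. By (1), there are at most $t$ repairs.

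**The hypothesis.** Put $h_0=0$. For $i=1,\dots,N$, define the *residual*

$$r_i(w)=(f-h_{i-1})(v_iw)\qquad(w\in F[X]).$$

Let $c_i=r_i(\mathbf 1)$. Let $\mathbf m_i$ be the point with a $1$ in coordinate $j$ exactly when $\hat Y(v_i)_j=h_{i-1}(v_i\mathbf y_j)$, that is, when $r_i(\mathbf y_j)$ is predicted to be zero. Finally, put

$$\mu_i=c_i\pi_{\mathbf m_i},\qquad h_i=h_{i-1}+\mu_i.\tag{4}$$

If $r_i$ has at most one term and the prediction is right, then $\mu_i=r_i$.

An element $w\in F[X]$ is a *fault at $i$* if $r_i(w)\ne\mu_i(w)$. By linearity, some point occurring in $w$ is then a fault at $i$ as well. The prefix $v_1,\dots,v_k$ is *stable* if there are no $i,\ell\le k$ such that $v_\ell$ is a fault at $i$.

**Splitting a cell.** The subroutine in Figure 1 turns a faulty point into a pair of children.

```
SPLIT(i, x)
Input: a point x that is a fault at i
 1  if r_i(x) ∉ {0, c_i} then (p, q) ← (x, 1)
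 2  else
 3     if r_i(x) = c_i then
 4        choose j with (m_i)_j = 1 and x_j = 0;  (p, q) ← (x, y_j)
 5     else
 6        find a point z and an index j with
             x_j = 0,  r_i(z) = c_i,  r_i(z y_j) ≠ c_i
 7        (p, q) ← (y_j, z)
 8     if Ŷ(v_i)_j ≠ f(v_i y_j) then
          repair the predictor and abandon the current round
 9  return u⁺ = v_i p  and  u⁻ = v_i q (1 − p)
```

Figure 1: The subroutine SPLIT.

**Lemma 2** *SPLIT can be carried out with $O(\log n)$ evaluations of $r_i$ at points. Unless it repairs the predictor, both children $u$ that it returns satisfy $f(u)\ne h_{i-1}(u)$.*

**Proof:** By (2), we must show that $r_i(\mathbf p)\ne0$ and $r_i(\mathbf q)\ne r_i(\mathbf p\mathbf q)$. In the case of line 1 this is immediate. Otherwise $r_i(\mathbf x)$ and $\mu_i(\mathbf x)$ are distinct members of $\{0,c_i\}$, so $c_i\ne0$. If line 8 makes no repair, then $r_i(\mathbf y_j)=0$ exactly when $(\mathbf m_i)_j=1$.

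Suppose that $r_i(\mathbf x)=c_i$. Then $\mu_i(\mathbf x)=0$, so $\mathbf m_i\not\le\mathbf x$ and the index in line 4 exists. We have $\mathbf x\mathbf y_j=\mathbf x$ and $r_i(\mathbf y_j)=0\ne r_i(\mathbf x)$, which gives both inequalities.

Suppose that $r_i(\mathbf x)=0$. Then $\mathbf m_i\le\mathbf x$. Walk from $\mathbf 1$ to $\mathbf x$, clearing one coordinate at a time. The residual equals $c_i$ at the start and not at the end, so binary search finds consecutive points $\mathbf z$ and $\mathbf z\mathbf y_j$ as required in line 6. This gives the second inequality. Since $x_j=0$, we have $(\mathbf m_i)_j=0$, and hence $r_i(\mathbf y_j)\ne0$. ■

**The main loop.** The full algorithm appears in Figure 2. Each pass through its outer loop is a *round*. All answers to membership queries are remembered.

```
LEARNSPARSE
 1  start with the list that contains only the root
 2  loop
 3     compute μ_i and h_i for i = 1, …, N by (4)
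 4     k ← the length of the longest stable prefix
 5     if k = N then
          x ← EQUIV(h_N);  if x = "equivalent" then halt and output h_N
          i ← N
 6     else
          choose i, ℓ ≤ k+1 such that v_ℓ is a fault at i
          x ← a point of v_ℓ that is a fault at i
 7     (u⁺, u⁻) ← SPLIT(i, x);  i₀ ← i
 8     for ℓ = i₀−1 down to 1
 9        if u⁺ or u⁻ is a fault at ℓ then
             x ← a point of that child that is a fault at ℓ
             i ← ℓ;  (u⁺, u⁻) ← SPLIT(i, x)
10     if i = N then insert u⁺ with age 1, depth 0 and counter 2
11     else let v_i have age α, depth d and counter ρ;
          delete v_i and insert, with age α+1,
             u⁻ with depth d+1 and counter 2^(d+2), with probability 1/ρ;
             u⁺ with depth d and counter ρ−1, otherwise
12  end
```

Figure 2: The learning algorithm for the boolean domain.

The call in line 7 is legitimate. In the case of line 5 we have $v_N=\mathbf 1$, so $r_N-\mu_N=f-h_N$ and the counterexample is a fault at $N$. In the case of line 6, the indices exist because the prefix of length $k+1$ is not stable.

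## 4 Properties of Stable Prefixes

We first show that a stable prefix certifies the polynomial read from it.

**Lemma 3** *If $v_1,\dots,v_k$ is stable, then the following hold.*

1. *If $\ell\le i\le k$ and $c_i\ne0$, then $\pi_{\mathbf m_i}(v_\ell)$ is $1$ for $\ell=i$ and $0$ for $\ell<i$.*
2. *For all $\ell\le k$ and $w\in F[X]$, we have $(f-h_k)(v_\ell w)=r_\ell(w)-\mu_\ell(w)$.*
3. *The cells $v_1,\dots,v_k$ certify $h_k$.*

**Proof:** We prove parts 1 and 2 by induction on $k$. There is nothing to prove for $k=0$, and a prefix of a stable prefix is stable.

For $\ell<k$, stability and part 2 for $k-1$ give

$$\mu_k(v_\ell)=r_k(v_\ell)=(f-h_{k-1})(v_\ell v_k)=r_\ell(v_k)-\mu_\ell(v_k)=0.$$

Since $v_k^2=v_k$, we also have $\mu_k(v_k)=r_k(v_k)=r_k(\mathbf 1)=c_k$. This proves part 1.

Because $\mu_k(v_\ell w)=\mu_k(v_\ell)\pi_{\mathbf m_k}(w)$, these identities show that $\mu_k(v_\ell w)=0$ for $\ell<k$ and that $\mu_k(v_kw)=\mu_k(w)$. Now use $f-h_k=(f-h_{k-1})-\mu_k$. Part 2 follows from the inductive hypothesis when $\ell<k$, and from the definition of $r_k$ when $\ell=k$.

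By part 1, the points $\mathbf m_i$ with $i\le k$ and $c_i\ne0$ are distinct, so they are the terms of $h_k$. The corresponding rows of $Z$ form a triangular matrix with unit diagonal. Part 2 and stability give $(f-h_k)(v_\ell v_i)=0$ for $i,\ell\le k$. This proves part 3. ■

An equivalence query is made only when the whole list is stable. By Lemmas 1 and 3, every such query is proper.

The purpose of the scan in lines 8–9 is to make *both* children independent of the earlier cells. This is what leaves us free to choose between them at random.

**Lemma 4** *Whenever line 10 is reached, neither $\tau(u^+)$ nor $\tau(u^-)$ lies in the span of $\tau(v_1),\dots,\tau(v_{i-1})$. In particular, both children have size at least $1$.*

**Proof:** We have $i\le k+1$ throughout the round. Hence $v_1,\dots,v_{i-1}$ is stable and certifies $h_{i-1}$.

Let $u$ be either of the final children. After the last call to SPLIT, the scan visited every $\ell<i$ and found that $u$ is not a fault at $\ell$. By part 2 of Lemma 3, $f(uv_\ell)=h_{i-1}(uv_\ell)$ for all $\ell<i$. By Lemma 2, $f(u)\ne h_{i-1}(u)$. Part 2 of Lemma 1 now applies. ■

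A new cell may well depend linearly on the cells that followed its parent, so the list can have more than $t$ members. The ages limit its length.

**Lemma 5** *At all times, the list contains at most $t$ cells of each positive age.*

**Proof:** Take the cells of age $\alpha$ now in the list, in order of creation. When one of them was created, all the earlier ones were in the list, with the same age $\alpha$. Its parent had age $\alpha-1$ and so came after them. By Lemma 4, its vector is outside the span of their vectors. These cells therefore have linearly independent vectors in $F^T$. ■

## 5 Analysis and Correctness

A *lineage* consists of a cell inserted in line 10 and the cells that successively replace it in line 11. Each lineage that has been started has exactly one member in the list. The age of that member is the number of cells in the lineage so far.

By (3) and Lemma 4, sizes are positive and strictly decrease along a lineage. Ages are therefore at most $t$, and Lemma 5 shows that only finitely many cells are created. Every round but the last creates a cell or makes a repair. Thus the algorithm always halts, and its output has been accepted by the equivalence oracle.

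A lineage enters depth $d$ with counter $2^{d+1}$, so it has at most $2^{d+1}$ cells of that depth. Summing over depths, we find that

$$\text{a cell of depth } d \text{ has age less than } 2^{d+2}.\tag{5}$$

Let $D$ be the largest depth of any cell ever placed in the list. The next lemma holds even if the equivalence oracle sees all past coin tosses.

**Lemma 6** *Let $d_0=2+\lceil2\sqrt{\log t}\,\rceil$. For every integer $s\ge0$,*

$$\Pr[D\ge d_0+s]\le2^{-s^2/2}.$$

**Proof:** Put $A_d=2^{(d+1)(d+2)/2}$. If the current cell $v$ of a lineage has depth $d$ and counter $\rho$, give the lineage the weight

$$W=A_d\,|v|/\rho.$$

A new lineage has weight $|v|\le t$.

The weight changes only when line 11 replaces the current cell, and the coin is tossed after both children have been determined. Note that $A_{d+1}/2^{d+2}=A_d$. If $\rho>1$, the conditional expectation of the new weight is

$$\frac1\rho\,A_d|u^-|+\frac{\rho-1}{\rho}\cdot\frac{A_d|u^+|}{\rho-1}=\frac{A_d(|u^-|+|u^+|)}{\rho}\le W,$$

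by (3). If $\rho=1$, the new weight is $A_d|u^-|\le W$. So the weight of a lineage is a nonnegative supermartingale.

On entering depth $d$, a lineage has weight at least $A_d/2^{d+1}=2^{d(d+1)/2}$, since its cell has size at least $1$. Apply the maximal inequality for nonnegative supermartingales. For each fixed $j$, the probability that a $j$th lineage is started and reaches depth $d$ is at most $t\,2^{-d(d+1)/2}$.

Let $d\ge2$. Until some lineage reaches depth $d$, all ages are less than $2^{d+1}$, by (5). By Lemma 5, the first lineage to reach depth $d$ must be one of the first $t\,2^{d+1}$ to be started. A union bound gives

$$\Pr[D\ge d]\le t^2\,2^{-(d+1)(d-2)/2}\le t^2\,2^{-(d-2)^2/2}.$$

For $d=d_0+s$ we have $(d-2)^2/2\ge2\log t+s^2/2$, and the lemma follows. ■

It remains to bound the cost of a run in terms of $D$.

**Lemma 7** *LEARNSPARSE makes $O(t\,2^{2D})$ equivalence queries and at most $nt+O(t^2\,2^{5D}\log n)$ membership queries. Its running time is polynomial in $n$, $t$ and $2^D$.*

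**Proof:** Let $L=2^{D+2}$. By (5) and Lemma 5, we always have $N\le tL$. The number of cells created is the sum of the ages in the final list, which is at most $tL(L-1)/2$. Adding at most $t$ abandoned rounds and the last round, we get at most $tL^2$ rounds. Each round makes at most one equivalence query.

The membership queries are of four kinds.

1. The stored vectors $Y(\mathbf a)$ cost at most $nt$ queries in all.
2. The values $f(v\mathbf y_j)$ for $j\in J$ cost at most $t\,2^D$ queries per cell over the whole run.
3. Lines 3, 4 and 6 otherwise need only the values $f(\mathbf a\mathbf b)$, where $\mathbf a$ and $\mathbf b$ occur in cells of the current list. Each new cell requires at most $tL\cdot 4^D$ new values.
4. In one round, lines 7–9 make at most $tL$ tests and at most $tL$ calls to SPLIT. A test costs $O(4^D)$ queries, which also locate a faulty point if the test succeeds. By Lemma 2, a call costs $O(2^D\log n)$ queries, apart from those of the first kind.

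The last three kinds together amount to $O(tL^2\cdot tL\cdot4^D\log n)=O(t^2\,2^{5D}\log n)$ queries. All other work consists of linear algebra and the evaluation of polynomials with at most $N$ terms. ■

We can now state the main result.

**Theorem 8** *Let $f$ be a $t$-sparse polynomial in $n$ boolean variables over any field. Given membership and equivalence oracles for $f$, LEARNSPARSE always halts and outputs $f$, and all of its hypotheses are $t$-sparse. Its expected running time is polynomial in $n$ and $t$. Its expected numbers of equivalence and membership queries are at most*

$$O\!\left(t\,2^{4\sqrt{\log t}}\right)\qquad\text{and}\qquad nt+O\!\left(t^2\,2^{10\sqrt{\log t}}\log n\right),$$

*respectively. In particular, the expected total is $O(nt)+t^{2+o(1)}$.*

**Proof:** Termination, correctness and properness were shown above. For each constant $\gamma>0$, Lemma 6 gives

$$\mathbb E\,[2^{\gamma D}]\le2^{\gamma d_0}\sum_{s\ge0}2^{\gamma s-s^2/2}=O\!\left(2^{2\gamma\sqrt{\log t}}\right).$$

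The bounds now follow from Lemma 7.

For the last sentence, if $n\le t^2$ then $\log n=t^{o(1)}$. If $n>t^2$, then $t\,2^{10\sqrt{\log t}}\log n=O(n)$. ■

## 6 Extensions and Lower Bounds

**Multilinear polynomials on $F^n$.** When the target and the hypothesis are multilinear, a counterexample in $F^n$ can be turned into one in $\{0,1\}^n$ with at most $2n$ membership queries [12, Section 6]. By Theorem 8, $t$-sparse multilinear polynomials on $F^n$ are therefore properly learnable with $t^{1+o(1)}$ equivalence queries and $(nt+t^2)t^{o(1)}$ membership queries in expectation.

**Arbitrary semilattices.** Let $X$ have height $n$, so that its longest chain has $n+1$ elements. Let $\|\mathbf a\|$ be the length of the longest chain from the bottom element $\perp$ to $\mathbf a$. As in [12], we assume that meets, comparisons and heights can be computed efficiently. The points $\mathbf y_j$ are no longer available, but Lemma 1 and a basis exchange still save a factor of order $t$.

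**Theorem 9** *A $t$-sparse polynomial over any field on a semilattice of height $n$ can be identified in deterministic polynomial time with at most $nt+2$ proper equivalence queries and $(nt+1)(3t+1)$ membership queries.*

**Proof:** We maintain sets $R,C\subseteq X$, initially empty, such that $(f(\mathbf a\mathbf b))_{\mathbf a\in R,\mathbf b\in C}$ is square and nonsingular. By (1), $|R|=|C|\le t$. We also keep the values $f(\mathbf a\mathbf b)$ for all $\mathbf a\in R$ and $\mathbf b\in R\cup C$.

When $R$ is ordered by height, the matrix $(\pi_{\mathbf m}(\mathbf a))_{\mathbf a,\mathbf m\in R}$ is triangular with unit diagonal. Hence there is a unique polynomial $h$ with terms in $R$ that agrees with $f$ on $R$, and it is $t$-sparse. A round has three steps.

1. If $\mathbf a\mathbf b$ is a counterexample to $h$ for some $\mathbf a,\mathbf b\in R$, choose such a pair with $\max(\|\mathbf a\|,\|\mathbf b\|)$ least, and set $\mathbf x=\mathbf a\mathbf b$. Otherwise ask an equivalence query, and either halt or let $\mathbf x$ be the counterexample.
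2. Visit the points $\mathbf a\in R$ in order of nonincreasing height. Whenever $\mathbf a\mathbf x$ is a counterexample, replace $\mathbf x$ by $\mathbf a\mathbf x$.
3. Complete the matrix $(f(\mathbf a\mathbf b))$ with rows $R\cup\{\mathbf x\}$ and columns $R\cup C\cup\{\mathbf x\}$. If its rows are independent, add $\mathbf x$ to $R$. Otherwise express the row of $\mathbf x$ in terms of the others, and exchange $\mathbf x$ for a point of greater height that has a nonzero coefficient. In either case the new $R$ has independent rows, and we choose a new $C$ among the columns.

We must show that the exchange is possible. Let $s=\|\mathbf x\|$ after step 2. Let $R'$ consist of the points of $R$ of height at most $s$, and let $h'$ be the part of $h$ with terms in $R'$. Then $h'=h$ at all points of height at most $s$.

First, $R'$ certifies $h'$. The condition on $Z$ holds by triangularity. If step 1 used an equivalence query, then $f$ and $h$ agree on all meets of pairs in $R$. If it chose a pair, then $\mathbf a\mathbf b\notin R$, so $s\le\|\mathbf a\mathbf b\|<\max(\|\mathbf a\|,\|\mathbf b\|)$. By the minimality of that pair, $f$ and $h$ agree on all meets of pairs in $R'$.

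Second, $f(\mathbf a\mathbf x)=h'(\mathbf a\mathbf x)$ for all $\mathbf a\in R'$. This is clear if no test in step 2 succeeded. Otherwise let $\mathbf a^*$ give the last successful test. Then $\mathbf x\le\mathbf a^*$, and $\mathbf x\ne\mathbf a^*$ because $\mathbf x$ is a counterexample. So $\|\mathbf a^*\|>s$, and every point of $R'$ was tested afterwards against the final $\mathbf x$.

By part 2 of Lemma 1, the row of $\mathbf x$ is not a combination of the rows of $R'$. Thus the required point of greater height exists.

Each completed round increases $\sum_{\mathbf a\in R}(n+1-\|\mathbf a\|)$. This sum is at most $nt+1$, since only $\perp$ has height $0$. Steps 2 and 3 make at most $t$ and $2t+1$ membership queries, respectively, and the bounds follow. ■

**Lower bounds on the boolean domain.** The following bounds apply to randomized learners with unlimited running time. We say that a learner *uses* given numbers of queries if, for every target and every equivalence oracle, it outputs the target within those numbers with probability at least $1/2$. Markov's inequality transfers the bounds to expected numbers of queries, up to constant factors.

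We rely on two standard observations. First, given a finite family of targets, each with a fixed oracle, we can fix the learner's coins so that it succeeds on at least half of the family. Second, a deterministic procedure that asks yes/no questions, and receives at most $A$ answers "yes" and $B$ answers "no", has at most $\binom{A+B}{A}$ possible runs.

**Theorem 10** *Let $F$ be any field, and let $t\to\infty$ with $n/\log t\to\infty$. Let $\epsilon,\kappa>0$ be constants. The following hold for $t$-sparse polynomials on $\{0,1\}^n$.*

1. *Every proper learner uses at least $t^{2-o(1)}$ queries. If $n\ge t^\epsilon$, it uses $\Omega(t^2)$ queries.*
2. *Let $\nu=\min(|F|,t+1)$. Every learner, proper or not, uses $\Omega(nt/\log\nu)$ queries. If it uses $o(nt)$ equivalence queries, then it uses at least $(1-o(1))nt/\log\nu$ membership queries.*
3. *If $n\ge t^\epsilon$, then every learner that uses at most $(nt)^\kappa$ queries uses $\Omega(t)$ equivalence queries.*

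**Proof:** For $S\subseteq[n]$, let $\mathbf z_S$ be the point whose set of zero coordinates is $S$. If $|K|$ is even, inclusion–exclusion shows that

$$\delta_K=\sum_{S\subseteq K}(-1)^{|S|}\pi_{\mathbf z_S}$$

is the indicator function of the single point $\mathbf z_K$. Such polynomials also underlie the interpolation bounds of [6, 11].

*Part 1.* We use the certificate method of Hellerstein et al. [9]. Choose $r\ge1$ and $b$ with $2r\le b\le n$ and $\sum_{i\le r}\binom bi\le t+1$. Let $\mathcal S$ be a family of exactly $t+1$ subsets of $[n]$ that includes all subsets of $[b]$ of size at most $r$. Put

$$g=\sum_{S\in\mathcal S}(-1)^{|S|}\pi_{\mathbf z_S}.$$

For each $K\subseteq[b]$ of size $2r$, let $f_K=g-\delta_K$. More than half of the subsets of $K$ have size at most $r$, so the subtraction cancels more terms than it creates. Thus $f_K$ is $t$-sparse, and it differs from $g$ only at $\mathbf z_K$.

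Since $g$ has $t+1$ terms, each proper hypothesis $h$ differs from $g$ at some point $\mathbf x_h$. Let the oracle return $\mathbf x_h$ whenever it is a counterexample. Run a deterministic learner for at most $Q$ queries, answering according to $g$. At most $Q$ points are involved. The run is the same for every $f_K$ whose point $\mathbf z_K$ is not among them, and at most one of these targets is identified. Hence

$$Q+1\ge\frac12\binom b{2r}.$$

If $n\ge t^\epsilon$, take $r=\lceil1/\epsilon\rceil$ and $b=\lfloor t^{1/r}\rfloor$. Then $\sum_{i\le r}\binom bi\le b^r+1\le t+1$, and $\binom b{2r}=\Omega(t^2)$.

In general, fix an integer $w\ge3$, and take $r=\lfloor\log t/\log(ew)\rfloor$ and $b=wr$. Then $b\le n$ for large $t$, and $\sum_{i\le r}\binom bi\le(ew)^r\le t$. Moreover,

$$\binom b{2r}\ge(w/2)^{2r}=\Omega\!\left(t^{2\log(w/2)/\log(ew)}\right).$$

The exponent tends to $2$ as $w$ grows.

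*Part 2.* Use the first $2\lceil\log t\rceil$ coordinates to form $t$ pairwise incomparable vectors $\mathbf s_1,\dots,\mathbf s_t$, each a binary string followed by its complement. Let $n'$ be the number of remaining coordinates, and let $H=tn'=(1-o(1))nt$.

Consider the $2^H$ targets $f=\sum_i\pi_{(\mathbf s_i,\mathbf b_i)}$ with $\mathbf b_i\in\{0,1\}^{n'}$. All of their values lie in a fixed set of at most $\nu$ field elements. At the *test point* $(\mathbf s_i,\mathbf y_j)$ the value is $1-(\mathbf b_i)_j$, so the $H$ test points determine $f$.

Order the test points, and let the oracle return the first one on which the hypothesis errs, if there is one. Keep a pointer, initially $0$. After each equivalence query, advance it to the position of the first error (or to $H$ if there is none), unless it is already further on. A hypothesis is correct before its first error. So the successive pointer positions and the values of $f$ there reveal $f$ on all test points up to the pointer. This determines either the oracle's reply or the whole target.

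A target identified with $M$ membership queries and $E$ equivalence queries is therefore determined by $M$ values, a nondecreasing sequence of $E$ positions, and $E$ bits. Hence

$$2^{H-1}\le\nu^M\,2^E\binom{H+E}{E}.$$

As $E/H\to0$, the product of the last two factors is $2^{o(H)}$. Both assertions follow.

*Part 3.* Let $Q=\lfloor(nt)^\kappa\rfloor$. Choose an even constant $r$ such that $P=\binom nr\ge(Q+t)^4$ for large $t$, and put $s=\lfloor t/2^r\rfloor$. The targets are the sums of $s$ distinct polynomials $\delta_K$ with $|K|=r$. Each is $t$-sparse and is the indicator of $s$ hidden points.

A *test* asks whether a given point is a hidden point not yet revealed, and reveals it if so. One test answers a membership query. To answer an equivalence query, compare $h$ with the indicator of the revealed points. If they differ, test the first point of difference. Return that point if the answer is "no", and repeat the comparison if it is "yes". If they are equal, reveal another hidden point for free and return it, or accept $h$ if none remains.

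There are at most $s$ answers "yes" and $Q$ answers "no". If there are at most $E$ equivalence queries, then at most $E$ points are revealed for free. Therefore

$$\tfrac12P^{3s/4}\le\tfrac12\binom Ps\le\binom{Q+s}{s}P^E\le P^{s/4+E},$$

and $E\ge s/2-1=\Omega(t)$. ■

Theorem 8 and parts 1 and 2 show that, over every field, proper learning takes $(nt+t^2)\,t^{\pm o(1)}$ queries whenever $n/\log t\to\infty$.

**A lower bound on semilattices.** Finally, we show that Theorem 9 is optimal up to a constant factor, so that Theorem 8 does not extend to all semilattices. We reduce from the problem of learning a partition into equal parts by pairwise tests. Devanny, Goodrich and Jetviroj [7] proved a deterministic lower bound for that problem; the count below also covers randomized learners.

**Theorem 11** *For all $n\ge2$ and $t\ge30$, there is a finite semilattice of height $n$ on which, over any field, every proper learner of $t$-sparse polynomials uses at least $(n-1)t^2/30$ queries.*

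**Proof:** Let $U$ be a set of size $nt$. Let $X$ consist of the nonempty subsets of $U$ of size at most $n$, ordered by reverse inclusion, together with a bottom element $\perp$. The meet of two sets is their union if that has size at most $n$, and $\perp$ otherwise. The height of $X$ is $n$.

For each partition of $U$ into $t$ blocks of size $n$, take the target $f=\sum_B\pi_B$, summed over the blocks. Then $f(\perp)=0$, and $f(A)$ is $1$ if $A$ lies within a block and $0$ otherwise.

We answer queries by testing whether two elements share a block. We omit any test whose answer follows from earlier "yes" answers by transitivity, so there are at most $K=t(n-1)$ answers "yes". A membership query can be answered with at most one "no".

Now let $h$ be a proper hypothesis. If $h(\perp)\ne0$, or if $h(\{a\})\ne1$ for some $a\in U$, we return that point without a test. Otherwise the at most $t$ terms of $h$ are sets that cover $U$. They must then partition $U$ into sets of size $n$, and all coefficients must be $1$. We evaluate $f$ on these terms in turn. The first "no" gives a counterexample, and if there is none then $h=f$.

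Thus $Q$ queries produce at most $Q$ answers "no". The number of partitions is

$$\prod_{i=1}^t\binom{in-1}{n-1}\ge(t!)^{n-1}\ge(t/e)^K.$$

It follows that

$$\left(\frac{e(Q+K)}K\right)^K\ge\binom{Q+K}K\ge\frac12\left(\frac te\right)^K.$$

Hence $Q\ge K\,(t/(2e^2)-1)\ge Kt/30$. ■

## 7 Conclusions and Open Problems

We have determined the number of queries needed to learn sparse polynomials properly. On the boolean domain it is $nt+t^2$, up to a factor $t^{o(1)}$, provided that $n/\log t\to\infty$. In the worst case over semilattices of height $n$, it is $\Theta(nt^2)$.

Three questions remain. The first is whether the factor $2^{O(\sqrt{\log t})}$, which comes from balancing the depth of the cells against their age, can be made polylogarithmic. The second is whether a deterministic learner can match Theorem 8. Randomness enters our analysis only in Lemma 6. The third concerns improper learning, to which the quadratic lower bound does not apply: we do not know whether a polynomial-time learner with unrestricted hypotheses can manage with $nt^{1+o(1)}$ queries.
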